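# On the Average Arrival Time in Dynamic Networks – Beating Time Expansion Is Equivalent to Faster Circuit Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic networks with one source and one sink. Lin and Jaillet showed that the arrival time of the last of $F$ units of flow can be minimized within the time bound of one cost-scaling min-cost flow computation. They asked whether their method extends to other parametric problems. We examine two of the nearest ones: minimizing the *average* arrival time exactly, and imposing a side constraint on one arc. With $m$ arcs and horizon $T$, both can be solved in about $mT$ time, which is the size of the time-expanded network.

We prove that this bound can be improved by a polynomial factor, for some polynomial relation between $T$ and $m$, if and only if exhaustive search for general Boolean circuits can be improved by an exponential factor. The average arrival time corresponds to counting satisfying assignments, and the side constraint to deciding satisfiability. The best lower bound we know of for either problem was NP-hardness.

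The proof rests on an unconditional construction. For every function $\varphi$ computed by a circuit of size $S$, there are an integer $W$ and an acyclic network with $O(S)$ arcs whose maximum flow over time is exactly $W\theta^2+\varphi(\theta)$ for every horizon $\theta$ in the domain of $\varphi$. We also prove a near-quadratic lower bound for unit capacities under the $k$-Cycle hypothesis.

## 1 Introduction

In a dynamic network, each arc has a transit time and a capacity that limits the rate of flow. Let $F^*(\theta)$ be the largest amount that can travel from the source $s$ to the sink $t$ within time $\theta$. Ford and Fulkerson [9] reduced the computation of one value of $F^*$ to one static min-cost flow problem. This avoids the time-expanded network, which contains a copy of the network for every time step.

The *quickest flow problem* asks for the least time $T^*(F)$ in which a given amount $F$ can be delivered. Lin and Jaillet [14] treated it as a parametric min-cost flow problem and solved it within the time bound of cost scaling. They compared this with the theorem of Gallo et al. [11] on parametric maximum flows. They also suggested that the method might extend to more general parametric problems, such as choosing the flow value of a min-cost flow under side constraints.

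Two extensions are especially natural. The first replaces the last arrival time by the average arrival time. The two objectives are closely linked, because an earliest arrival flow minimizes both [13]. The second imposes a very simple side constraint: one given arc must carry flow. Both problems can be solved by examining every integer horizon up to $T$. Can the parametric structure save a polynomial part of that work?

In this paper, we show that such a saving exists exactly when exhaustive search for general circuits can be beaten by an exponential factor. The reason is that, after a parabola is subtracted, $F^*$ can be any efficiently computable function, with one function value per time step.

### 1.1 Related Work

Saho and Shigeno [19] refined the approach of [14] into a strongly polynomial algorithm. Min-cost flows can now be computed in almost-linear time [5], and a recent preprint obtains near-linear time [22]. With binary search, these bounds carry over to quickest flows up to a factor of the bit length. The main room left for improvement is therefore in the range of problems covered.

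An *earliest arrival flow* delivers $F^*(\theta)$ units by time $\theta$ for all $\theta$ simultaneously. Such flows exist [10], and the successive shortest path algorithm computes them [16, 23, 8]. Zadeh [27] showed that this algorithm can take exponentially many steps.

The closest earlier work is by Disser and Skutella [7, Corollaries 3 and 5]. They proved that it is NP-hard to determine the average arrival time of an earliest arrival flow, and to decide whether a parametric min-cost flow ever uses a given arc. Their network enumerates the subsets of a Partition instance. For $\nu$ integers with sum $Z$, its horizon is $T=\Omega(2^\nu Z)$ after scaling to integers. Up to polynomial factors, Partition can be solved in time $\min\{2^{\nu/2},Z\}=O(T^{1/3})$. That reduction therefore cannot establish an exponent of $T$ above $1/3$.

Abboud et al. [1] obtained a lower bound of product form for a different problem, bicriteria paths, from the Strong Exponential Time Hypothesis. Two preprints of October 2026 refute that hypothesis with subexponential algorithms for CNF formulas of bounded width [18, 6]; see [17]. We do not use it. We work with general circuits and formulas, in the spirit of [2]. For $\nu$ inputs and size $S$, we know of no satisfiability algorithm for either class with running time $2^{(1-\eta)\nu}S^{O(1)}$, $\eta>0$. A deterministic one for circuits would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [25].

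Our construction borrows several ideas:

- Its clock is a variant of the counting gadgets of [27, 7]. We analyze it through the classical expansion of a parabola in tent maps, as used in [26].
- Geometrically decreasing capacities were used to simulate circuits by Goldschlager et al. [12].
- Computing with minima, maxima and delays is known as race logic [15].
- Complementary wires whose total activity does not depend on the data come from secure hardware design [21].
- Listing all assignments to a subset of the inputs follows Williams [24].

### 1.2 Our Results

All input numbers are non-negative integers. Let $m$ bound the number of arcs, and let $L$ be $\lceil\log_2 m\rceil$ plus the largest bit length in the input. Our first result is unconditional.

**THEOREM 1.1.** *Let $\nu\ge2$ and $\varphi:\{1,\dots,2^\nu\}\to\mathbb Z_{\ge0}$. Suppose that a circuit of size $S$ computes the binary digits of $\varphi(\theta)$ from those of $\theta-1$. In polynomial time one can construct an integer $W=2^{O(S)}$ and an acyclic network with $O(S)$ arcs, transit times at most $2^\nu$ and capacities $2^{O(S)}$, such that*
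$$F^*(\theta)=W\theta^2+\varphi(\theta)\qquad\text{for }\theta=1,\dots,2^\nu .$$

Conversely, the function $F^*$ of any network is computed by a circuit of polynomial size. Up to a parabola and polynomial factors in size, networks and circuits thus describe the same functions.

We apply the construction to two problems.

- **Average arrival time.** Given a network and an amount $F\ge1$, compute exactly the least average arrival time of a dynamic flow that delivers $F$ units. Here $T:=\lceil T^*(F)\rceil$.
- **Arc use.** Given a network, an arc $e$ and an integer $T\ge1$, decide whether some static flow that is optimal for some horizon in $[0,T]$ has $x_e>0$. Optimality refers to the Ford–Fulkerson program (2.1) below, whose optimal solutions are min-cost flows.

Both can be solved in $m^{1+o(1)}TL^{O(1)}$ time. We first determine the best exponent of $T$ in terms of circuits. Theorems 1.2–1.4 hold for deterministic algorithms, and also for bounded-error randomized algorithms.

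**THEOREM 1.2.** *Fix $\sigma\ge0$. The average arrival time can be computed in $T^\sigma(mL)^{O(1)}$ time if and only if #Circuit-SAT can be solved in $2^{\sigma\nu}S^{O(1)}$ time. The same equivalence holds between arc use and Circuit-SAT. Computing the average arrival time is #P-complete under Turing reductions.*

This would still permit a running time such as $m+T$. Our main lower bound addresses the product $mT$.

**THEOREM 1.3.** *The following statements are equivalent.*

1. *For some $\gamma,\epsilon>0$, the average arrival time in acyclic networks with $T\le m^\gamma$ can be computed in $m^{1+\gamma-\epsilon}L^{O(1)}$ time.*
2. *For some $\eta>0$, #Circuit-SAT can be solved in $2^{(1-\eta)\nu}S^{O(1)}$ time.*

*The same equivalence holds between arc use and Circuit-SAT.*

So if statement 2 is false, the bound $mT$ is optimal, up to subpolynomial factors and powers of $L$, for every polynomial relation between $T$ and $m$. No weaker assumption gives that conclusion.

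Under the corresponding assumption for formulas, polynomially bounded numbers suffice. We then also match the exponent of $F$ in a second simple upper bound, $m^{1+o(1)}\sqrt F\,L^{O(1)}$.

**THEOREM 1.4.** *Suppose that for no $\eta>0$ can the satisfying assignments of Boolean formulas be counted in $2^{(1-\eta)\nu}S^{O(1)}$ time. Then, for all $\gamma,\epsilon>0$, the average arrival time cannot be computed*

1. *in $O(m^{1+\gamma-\epsilon})$ time, even if $T\le m^\gamma$ and all numbers are at most $m^{2+2\gamma}$; or*
2. *in $F^{1/2-\epsilon}(mL)^{O(1)}$ time.*

With unit capacities, successive shortest paths give the average arrival time in $O(m^2\log m)$ operations. A separate construction shows that the exponent 2 is optimal under the *$k$-Cycle hypothesis* [4]. It states that for every $\epsilon>0$ there is a length $\ell$ such that no randomized algorithm detects directed $\ell$-cycles in $O(m^{2-\epsilon})$ time.

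**THEOREM 1.5.** *Under the $k$-Cycle hypothesis, for no $\epsilon>0$ can the average arrival time be computed in $O(m^{2-\epsilon})$ time, even if all capacities are 1 and both $T$ and the transit times are $O(m)$.*

**Organization:** Section 2 gives the formulations and the upper bounds. Section 3 presents the construction and proves Theorem 1.1. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Mathematical Models and Optimality Conditions

### 2.1 Preliminaries

**Network:** Each arc $e$ has a transit time $\tau_e$ and a capacity $u_e$. Parallel arcs are allowed. We assume that some $s$-$t$ path has positive capacity. We write $z^+:=\max\{z,0\}$.

**Feasible Flow:** A static flow $x$ is feasible if $0\le x\le u$ and flow is conserved at every node other than $s$ and $t$. Its value $v$ is the net outflow of $s$. Let $g(v)$ be the least cost $\sum_e\tau_ex_e$ of a feasible flow with value $v\ge0$. The function $g$ is convex and piecewise linear, with integer breakpoints and slopes.

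**Dynamic Flow:** We use continuous time, as in [14]. We need only formula (2.1) and the existence of earliest arrival flows; see [8] for both in this model.

**Circuits:** Gates have at most two operands, and outputs are distinct gates. The size of a circuit counts its inputs and gates. At the cost of a constant factor, all gates are NAND gates. A gate *depends on* its operands and on everything on which they depend. A formula is a single-output circuit in which each gate is read by at most one gate. Circuit-SAT asks whether a single-output circuit has a satisfying assignment, and #Circuit-SAT asks how many it has.

### 2.2 Formulations and Optimality Conditions

For every real $\theta\ge0$, the theorem of Ford and Fulkerson gives
$$F^*(\theta)=\max\Big\{\theta v-\sum_e\tau_ex_e:\ x\text{ is feasible with value }v\Big\}.\tag{2.1}$$
We call a maximizer *optimal for $\theta$*. The function $F^*$ is convex and non-decreasing, and $F^*(0)=0$. Since $F^*(\theta)=\max_v(\theta v-g(v))$, it takes integer values at integers and is linear between consecutive integers.

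A dynamic flow that delivers $F$ units still has at least $F-F^*(\theta)$ units undelivered at time $\theta$. An earliest arrival flow attains this bound for all $\theta\le T^*(F)$. The least total arrival time is therefore
$$A=\int_0^{T^*(F)}\big(F-F^*(\theta)\big)\,d\theta,\tag{2.2}$$
and the least average arrival time is $A/F$.

We use the following standard facts. The first two lemmas allow non-integer transit times.

**LEMMA 2.1.** *Let $x$ be feasible, and let $\pi$ be node potentials with $\pi_s=0$ and $\pi_t=\theta$. Suppose that every arc $e=(w,w')$ satisfies*
$$\pi_{w'}-\pi_w>\tau_e\ \Rightarrow\ x_e=u_e,\qquad \pi_{w'}-\pi_w<\tau_e\ \Rightarrow\ x_e=0.\tag{2.3}$$
*Then $F^*(\theta)=\sum_{e=(w,w')}u_e(\pi_{w'}-\pi_w-\tau_e)^+$, and every flow that is optimal for $\theta$ satisfies (2.3).*

**LEMMA 2.2.** *Deleting the arcs that enter $s$ or leave $t$ does not change $F^*$. If $F^*$ is linear on a closed interval, then a flow that is optimal at an interior point is optimal on the whole interval.*

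**LEMMA 2.3.** *Average arrival time and arc use can be solved in $m^{1+o(1)}TL^{O(1)}$ time. The average arrival time can also be computed in $m^{1+o(1)}\sqrt F\,L^{O(1)}$ time.*

*Proofs.* See Appendix A. □

## 3 Encoding Circuits in Networks

We compute with node potentials. The only input is the horizon $\theta$, which is the potential of the sink. The construction must extract the digits of $\theta$ without stretching time. It must also make the contributions of all intermediate gates to $F^*$ add up to a known function. We proceed as follows:

1. Lemma 3.1 turns circuits of minima, maxima and delays into networks.
2. Lemma 3.2 analyzes a clock that produces a parabola and runs through all bit strings.
3. Lemma 3.3 reads the bits from the clock.
4. Lemma 3.4 evaluates a Boolean circuit on these bits so that only its output affects $F^*$.

**Timing circuits:** A *timing circuit* has two inputs, $s$ with value $0$ and $t$ with value $\theta\ge0$, followed by a sequence of gates. Each operand $w'$ of a gate $w$ is an input or an earlier gate, and has a delay $d_{ww'}\ge0$. There are two types of gates:

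| Type | Value $\pi_w$ | Score |
|---|---|---|
| max gate | $\max_{w'}(\pi_{w'}-d_{ww'})$ | $\pi_w$ |
| min gate | $\min_{w'}(\pi_{w'}+d_{ww'})$ | $\theta-\pi_w$ |

A gate may have any number of operands, but at least one must have delay zero. By induction, all values then lie in $[0,\theta]$.

We give each gate an integer weight $\omega_w\ge0$, and let $\Omega$ be the total weight. A gate is *stable* if its weight is at least the total weight of the gates of the opposite type that depend on it. The *contribution* of a set of gates is the weighted sum of their scores.

The network of a timing circuit has the inputs and gates as nodes, and the following arcs.

- A max gate $w$ has a *weight arc* $(s,w)$, and an *operand arc* $(w,w')$ for each operand $w'$.
- A min gate $w$ has a weight arc $(w,t)$, and an operand arc $(w',w)$ for each operand $w'$.

The weight arc has transit time $0$ and capacity $\omega_w$. An operand arc has transit time $d_{ww'}$ and capacity $\Omega$. Finally, we delete all arcs that enter $s$ or leave $t$.

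**LEMMA 3.1.** *The network is acyclic. If all gates are stable, then $F^*(\theta)$ equals the contribution of all gates, and every flow that is optimal for $\theta$ satisfies (2.3) with the gate values as potentials.*

*Proof.* See Appendix B. □

From now on, we use the same symbol for a gate and its value. Fix $k\ge1$, put $K:=2^{k+1}$, and let $\theta$ be an integer in $[0,K]$.

**The clock:** Let $p_{k+1}:=s$ and $q_{k+1}:=t$. For $j=k,\dots,0$, define the gates
$$p_j:=\max\{p_{j+1},\,q_{j+1}-2^j\},\qquad q_j:=\min\{q_{j+1},\,p_{j+1}+2^j\}.\tag{3.1}$$
Put $z_j:=q_j-p_j$ and $\delta_j:=z_{j+1}-2^j$. Define $y(\theta)=(y_1,\dots,y_k)\in\{0,1\}^k$ by setting $y_j=1$ exactly when $\delta_j>0$.

**LEMMA 3.2.**

1. *For $0\le j\le k$ we have $p_j+q_j=\theta$, $p_j=p_{j+1}+\delta_j^+$ and $z_j\equiv\theta\pmod 2$. Moreover, $p_0=\lfloor\theta/2\rfloor$ and $q_0=\lceil\theta/2\rceil$.*
2. *$\sum_{j=0}^k2^jp_j=\theta(\theta-1)/2$.*
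3. *If $\theta=2i+1$, then the binary digit of weight $2^{l-1}$ in $i$ is $y_l\oplus\dots\oplus y_k$. In particular, $y$ is a bijection from the odd integers in $[0,K]$ to $\{0,1\}^k$.*

*Proof.* See Appendix B. □

Thus $z_0=1$ at odd times and $z_0=0$ at even times. We say that a gate *carries* the bit $b$ if its value is $p_0+z_0b$. Without delays, a maximum of gates that carry bits carries their OR, and a minimum carries their AND.

**The readers:** For $j=1,\dots,k$, define
$$\begin{aligned}a_j&:=\max\{p_0,\,q_{j+1}-2^{j-1}\},& r_j&:=\min\{a_j,\,q_0\},\\ \bar a_j&:=\min\{q_0,\,p_{j+1}+2^{j-1}\},&\bar r_j&:=\max\{\bar a_j,\,p_0\}.\end{aligned}\tag{3.2}$$
We give $a_j$ and $\bar a_j$ weight $2R$, and $r_j$ and $\bar r_j$ weight $R$. The number $R$ is fixed below.

**LEMMA 3.3.** *The gate $r_j$ carries $y_j$, and $\bar r_j$ carries $1-y_j$. The contribution of all readers is $2R(k\theta+kp_0+p_1)$.*

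*Proof.* See Appendix B. □

**The logic:** Let $\Gamma$ be a circuit with inputs $y_1,\dots,y_k$ and $S$ NAND gates. Each gate $h$ has an integer coefficient $c_h\ge0$, and $c:=\sum_hc_h\ge1$. Define
$$\psi(y):=\sum_hc_h\,h(y).$$
Let $\Delta_h$ be the number of gates of $\Gamma$ that depend on the gate $h$. Put $\Delta:=\max_h\Delta_h$, $\mu_h:=c\,9^{\Delta_h}$ and $M:=\sum_h\mu_h$.

We represent each input or gate of $\Gamma$ by a pair of timing gates that carry its bit and the complement. The input $y_j$ is represented by $(r_j,\bar r_j)$. Suppose that the operands of $h$ are represented by $(r,\bar r)$ and $(r',\bar r')$. We add the following *logic gates*, all without delays:

- four *clause gates* $\max\{r,r'\}$, $\max\{r,\bar r'\}$, $\max\{\bar r,r'\}$ and $\max\{\bar r,\bar r'\}$, each of weight $2\mu_h$;
- a min gate $\bar r_h$ of the first three clause gates and a min gate $r_h$ of the fourth alone, each of weight $\mu_h$;
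- an *output gate* $\max\{r_h\}$ of weight $c_h$.

We set $R:=10M+c$, the total weight of the logic gates.

**LEMMA 3.4.** *With $y=y(\theta)$, the gate $r_h$ carries $h(y)$ and $\bar r_h$ carries $1-h(y)$. The contribution of the logic gates is*
$$7M\theta+(c-4M)p_0+z_0\,\psi(y).$$
*All logic gates and readers are stable. They remain stable if the output gates are replaced by any max gates of total weight at most $c$, placed at the end of the timing circuit.*

*Proof.* See Appendix B. □

We can now assemble the network.

**THEOREM 3.1.** *For every integer $W\ge110\,kSc\,9^\Delta$ there is an acyclic network with $O(S+k)$ arcs, transit times at most $2^k$ and capacities at most $3WK$, such that for all integers $\theta\in[0,K]$,*
$$F^*(\theta)=W\theta(\theta+1)+\begin{cases}\psi(y(\theta))&\theta\text{ odd},\\0&\theta\text{ even}.\end{cases}\tag{3.3}$$

*Proof.* We have $R\le11Sc\,9^\Delta$, so $W\ge10kR$. The readers and logic gates have total weight $6kR+R\le7kR$. By Lemmas 3.3 and 3.4, they contribute
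$$\lambda\theta+\kappa_0p_0+\kappa_1p_1+z_0\psi(y),$$
where $\lambda:=2kR+7M$, $\kappa_0:=2kR+c-4M$ and $\kappa_1:=2R$. These three numbers lie in $[0,3kR]$. Put $\kappa_j:=0$ for $j\ge2$.

Give $q_j$ weight $2^jW$, and give $p_j$ weight $2^jW-\kappa_j$. Add one further max gate, with the single operand $t$, delay $0$ and weight $2W-\lambda$. It depends on no gate, and no gate depends on it.

Consider a clock gate of index $j$. The gates of the opposite type that depend on it have total weight at most
$$(2^j-1)W+7kR\ \le\ 2^jW-3kR.$$
Hence the clock gates are stable, and Lemma 3.1 applies. Both $p_j$ and $q_j$ have score $p_j$. By Lemma 3.2, the clock contributes $W\theta(\theta-1)-\kappa_0p_0-\kappa_1p_1$. The further gate contributes $(2W-\lambda)\theta$. All contributions add up to $W\theta(\theta+1)+z_0\psi(y)$, which is (3.3).

Finally, there are $O(S+k)$ gates, each with at most three operands, and $\Omega\le2W(K-1)+7kR+2W\le3WK$. □

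*Proof of Theorem 1.1.* Let $k=\nu-1$. By Lemma 3.2, $O(k)$ gates recover the digits of $i$ from $y(2i+1)$. Using powers of two as coefficients of the outputs, we obtain two circuits of size $O(S)$ with
$$\psi_1(y(2i+1))=\varphi(2i+1),\qquad\psi_2(y(2i+1))=\varphi(2i+2).$$
Apply Theorem 3.1 to both with a common parameter $W'=2^{O(S)}$. In front of the second network, place an arc of transit time $1$ whose capacity is the total capacity of that network. This replaces its function $F^*(\theta)$ by $F^*(\theta-1)$ for $\theta\ge1$.

Now identify the two sources and the two sinks, which adds the two functions. For $1\le\theta\le2^\nu$, the sum is
$$W'\theta(\theta+1)+W'(\theta-1)\theta+\varphi(\theta)=2W'\theta^2+\varphi(\theta).\qquad\square$$

## 4 Lower Bounds

We first show how each of our two problems recovers information about $\psi$.

**LEMMA 4.1.** *In the network of Theorem 3.1, let $F:=WK(K+1)$. Then $T^*(F)=K$ and*
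$$A=\frac{(4K-1)F}{6}-\sum_{y\in\{0,1\}^k}\psi(y).$$

*Proof.* We have $F^*(0)=0$ and $F^*(K)=F$. By convexity, $F^*(\theta)<F$ for $\theta<K$, so $T^*(F)=K$. Since $F^*$ is linear between integers, (2.2) gives
$$A=KF-\frac F2-\sum_{\theta=1}^{K-1}F^*(\theta).$$
The parabola in (3.3) adds $W(K-1)K(K+1)/3=(K-1)F/3$ to the last sum. By Lemma 3.2, the remaining terms add $\sum_y\psi(y)$. □

**LEMMA 4.2.** *The network of Theorem 3.1 can be changed into an acyclic instance of arc use with $T=2K$, $O(S+k)$ arcs and numbers at most $3WK$, whose answer is yes if and only if $\psi$ is not identically zero.*

*Proof.* Replace the output gates by the two gates
$$o:=\max\{r_h:c_h>0\},\qquad w:=\max\{p_0,\ o-\tfrac12\},$$
with weights $0$ and $1$, and keep all other weights. All gates remain stable, by Lemma 3.4 and the estimate for the clock. Let $e$ be the operand arc $(w,o)$. It is the only arc with a non-integer transit time. We double all transit times and the horizon at the end, which does not change the answer.

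Suppose that $\psi(y(\theta))>0$ for an odd $\theta$. Then $o=p_0+1$ and $w=p_0+\frac12>0$. By Lemma 3.1, every optimal flow saturates $(s,w)$ and leaves $(w,p_0)$ empty. It therefore uses $e$.

Suppose that $\psi$ is identically zero. At every integer $\theta\in[0,K]$ we have $o=w=p_0$, so no optimal flow uses $e$. Let $F_0^*\le F^*$ be the function of the network without $e$. It agrees with $F^*$ at these integers and is linear between them. Since $F^*$ is convex, the two functions agree on $[0,K]$. By Lemma 2.2, a flow that is optimal somewhere in $[0,K]$ is also optimal at an integer in that interval. So it does not use $e$. □

*Proof of Theorem 1.2.* Given a circuit, take $k=\nu$. Give its output gate coefficient $1$ and all other gates coefficient $0$. Lemmas 4.1 and 4.2 produce instances with $m,L=O(S)$ and $T\le2^{\nu+2}$. This proves both "only if" statements and #P-hardness.

Conversely, $T^*(F)$ and each single value of $F^*$ can be computed in polynomial time. By (2.2) and linearity between integers, $A$ can be computed in polynomial time from
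$$\sum_{\theta=0}^{T-1}F^*(\theta).$$
This sum is a #P function. Each term has $O(L)$ binary digits. For each digit position, construct a circuit of size $(mL)^{O(1)}$ with $\lceil\log_2(T+1)\rceil$ inputs, which accepts $\theta$ if $\theta<T$ and that digit of $F^*(\theta)$ is $1$. Counting the satisfying assignments of these circuits gives the sum in $T^\sigma(mL)^{O(1)}$ time.

For arc use, the proof of Lemma 2.3 shows that it suffices to apply a polynomial-time test to each integer horizon. This is one instance of Circuit-SAT with the same number of inputs. For randomized algorithms, we repeat each call to reduce its error probability. □

*Proof of Theorem 1.3.* Assume statement 2, with $\eta\le1$. By Theorem 1.2, the flow problem can be solved in $O(T^{1-\eta}(mL)^b)$ time for some constant $b\ge1$. For $\gamma=b/\eta$ and $T\le m^\gamma$, this is $O(m^\gamma L^b)$. So statement 1 holds with $\epsilon=1$.

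Now assume statement 1, where we may take $\epsilon\le\gamma$. Consider a circuit of size $S$ with $\nu$ inputs, where $\nu$ is large. Put
$$k:=\Big\lfloor\frac{\gamma\nu}{1+\gamma}\Big\rfloor-2,\qquad N:=2^{\nu-k}.$$
Then $2^{\nu/(1+\gamma)}\le N\le8\cdot2^{\nu/(1+\gamma)}$ and $2K=2^{k+2}\le N^\gamma$.

Make one copy of the circuit for each of the $N$ assignments to its last $\nu-k$ inputs. The copies share the first $k$ inputs and nothing else. Each occurrence of a constant is produced from $y_1$ by at most three NAND gates of its own. Give the output of each copy coefficient $1$, and all other gates coefficient $0$. Then $\sum_y\psi(y)$ is the number of satisfying assignments of the original circuit.

The combined circuit has $O(NS)$ gates, $c=N$ and $\Delta=O(S)$. Apply Theorem 3.1 with the least permitted $W$, followed by Lemma 4.1 or 4.2. We obtain an instance with
$$N\le m=O(NS),\qquad T\le m^\gamma,\qquad L=O(S).$$
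The numbers $\Delta_h$ can be computed within each copy, so the instance is built in $NS^{O(1)}$ time. The total running time is
$$N^{1+\gamma-\epsilon}S^{O(1)}=2^{(1-\epsilon/(1+\gamma))\nu}S^{O(1)}.\qquad\square$$

*Proof of Theorem 1.4.* By Spira's theorem [20], a formula of size $S$ can be converted in polynomial time into an equivalent NAND formula of depth $O(\log S)$ and size $S^{O(1)}$. The gates that depend on a gate of a formula lie on one path. Hence $9^\Delta=S^{O(1)}$, also after constants are inserted as above.

For part 1, repeat the preceding reduction. The least permitted $W$ is now at most $N^2P$, where $P=S^{O(1)}$. Choose the bound $m=NS^{O(1)}$ on the number of arcs so that $m\ge NP$. The largest number in the instance is
$$F=WK(K+1)\le N^2P(2K)^2\le m^{2+2\gamma},$$
and the running time is estimated as before.

For part 2, take a single copy with $k=\nu$. Then $m$ and $L$ are $S^{O(1)}$, and $F=4^\nu S^{O(1)}$. For $\epsilon\le1/2$, the assumed algorithm counts the satisfying assignments in $2^{(1-2\epsilon)\nu}S^{O(1)}$ time. □

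**Unit capacities:** The preceding construction needs large capacities. With unit capacities, we instead let every odd augmentation answer a reachability query and let the next augmentation undo it.

**LEMMA 4.3.** *Let $H$ be a directed graph with $m$ arcs, and let $(a_1,b_1),\dots,(a_k,b_k)$ be pairs of nodes with $a_i\ne b_i$. Put $d_i=0$ if $b_i$ is reachable from $a_i$, and $d_i=1$ otherwise. In linear time one can build a network with $m+5k$ arcs of capacity $1$ and transit times at most $2k$, in which $F=4k^2-2k$ gives $T^*(F)=4k$ and*
$$A=\sum_{v=1}^{2k}(8k^2-2v^2)+\sum_{i=1}^kd_i.$$

*Proof.* Give the arcs of $H$ transit time $0$, and add new nodes $s$ and $t$. For each $i$, add

- the arcs $(s,a_i)$ and $(b_i,t)$ with transit time $2i-1$;
- the arcs $(s,b_i)$ and $(a_i,t)$ with transit time $2i$;
- a bypass arc $(a_i,b_i)$ with transit time $1$.

An integral flow of value $v$ uses $v$ arcs at $s$ and $v$ arcs at $t$. It therefore costs at least $v(v+1)$. For even $v$, the paths $s,a_j,t$ and $s,b_j,t$ with $j\le v/2$ attain this bound.

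For $v=2i-1$, take these paths for $j<i$ and add a path $s,a_i,\dots,b_i,t$, through $H$ if possible and through the bypass otherwise. The cost is $v(v+1)+d_i$. An integral flow of cost exactly $v(v+1)$ uses the $v$ cheapest arcs at each terminal and no bypass. Its restriction to $H$ then sends one unit from $a_i$ to $b_i$, so $d_i=0$. Hence $g(v)=v(v+1)+d_i$.

The slopes $\lambda_v:=g(v)-g(v-1)$ are thus $\lambda_{2i-1}=4i-2+d_i$ and $\lambda_{2i}=4i-d_i$. Since $F^*(\theta)=\sum_v(\theta-\lambda_v)^+$, we get $F^*(4k)=4k^2-2k$ and $T^*(F)=4k$. Formula (2.2) gives $A=\frac12\sum_v(16k^2-\lambda_v^2)$. Finally,
$$\lambda_{2i-1}^2+\lambda_{2i}^2=(4i-2)^2+(4i)^2-2d_i.\qquad\square$$

*Proof of Theorem 1.5.* Fix $\ell$, and take a directed graph with $m$ arcs and no isolated nodes. We use color-coding [3]. Color the nodes uniformly at random with residues modulo $\ell$, and keep only the arcs that increase the color by one. Split each node of color $0$ into a node $a_i$ with its outgoing arcs and a node $b_i$ with its incoming arcs.

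Every path from $a_i$ to $b_i$ corresponds to an $\ell$-cycle. A given $\ell$-cycle yields such a path with probability at least $\ell^{-\ell}$. There are $O(m)$ pairs, so Lemma 4.3 detects such a path using one instance with $O(m)$ arcs. We repeat the experiment $O(\ell^\ell)$ times. An $O(m^{2-\epsilon})$ algorithm with $\epsilon<1$ would thus detect $\ell$-cycles in $O(m^{2-\epsilon})$ time for every fixed $\ell$. □

## 5 Conclusions and Future Research

The quickest flow problem asks where the monotone function $F^*$ reaches a given level, and monotonicity makes this easy. The average arrival time depends on the values of $F^*$ at all earlier times, and those values can encode the truth table of any circuit. Consequently, a polynomial improvement over time expansion exists, for some polynomial relation between $T$ and $m$, exactly when the satisfying assignments of circuits can be counted exponentially faster than by enumeration.

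Three questions remain. First, which convex functions can small networks realize without the added parabola of Theorem 1.1? Second, Theorem 1.4 matches the exponent of $F$ in the bound $m\sqrt F$, but not the product. Third, our bounds concern exact values, and the best dependence on the accuracy for approximating the average arrival time is not determined here.

## A Proofs of the Lemmas in Section 2

*Proof of Lemma 2.1.* For any feasible flow $x'$ with value $v'$, flow conservation gives
$$\theta v'-\sum_e\tau_ex'_e=\sum_{e=(w,w')}(\pi_{w'}-\pi_w-\tau_e)\,x'_e\le\sum_{e=(w,w')}u_e(\pi_{w'}-\pi_w-\tau_e)^+.$$
Equality holds exactly when $x'$ satisfies (2.3), and $x$ does so. □

*Proof of Lemma 2.2.* Decompose a feasible flow into simple $s$-$t$ paths, simple $t$-$s$ paths and cycles. Since $\theta\ge0$ and $\tau\ge0$, removing the last two kinds does not decrease the objective of (2.1). The remaining paths use no arc that enters $s$ or leaves $t$.

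The objective value of a fixed flow is an affine function of $\theta$ that never exceeds $F^*$. If it meets a linear piece of $F^*$ at an interior point, it coincides with that piece. □

*Proof of Lemma 2.3.* Solving (2.1) at an integer horizon is a min-cost circulation problem, which takes $m^{1+o(1)}L^{O(1)}$ time by the randomized algorithm of [5]. Since $T\le F+\sum_e\tau_e$, binary search and linear interpolation find $T^*(F)$ with $O(L)$ such computations. The values $F^*(0),\dots,F^*(T)$ then determine (2.2).

For the bound in terms of $F$, consider the maximal linear pieces of $F^*$ on $[0,T^*(F)]$, other than the first and last. They have length at least $1$ and distinct positive integer slopes. If there are $B$ of them, then $B(B+1)/2\le F$. Binary search finds the end of each piece with $O(L)$ evaluations.

For arc use, Lemma 2.2 shows that integer horizons suffice. For each of them, lower the cost of $e$ by $1/2$ and solve the circulation problem. The original cost of a simple residual cycle is an integer, and it changes by at most $1/2$. The resulting circulation therefore has no residual cycle of negative original cost, and no residual cycle of original cost zero that increases $x_e$. Hence it maximizes $x_e$ among the optimal flows. □

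## B Proofs of the Lemmas in Section 3

*Proof of Lemma 3.1.* List $s$ first, then the max gates from last to first, then the min gates from first to last, and then $t$. Every arc points forward in this list, so the network is acyclic.

For the other claims, restore the deleted arcs. By Lemma 2.2 this does not change $F^*$, so optimal flows remain optimal.

For each gate, choose an operand that attains its value and call it the gate's *parent*. This defines a forest with roots $s$ and $t$. Let $f_w$ be the total weight of the max gates minus the total weight of the min gates in the subtree rooted at $w$. All gates in that subtree other than $w$ depend on $w$. Stability therefore gives $0\le f_w\le\Omega$ for a max gate, and $0\le-f_w\le\Omega$ for a min gate.

Saturate every weight arc. Send $|f_w|$ units along the operand arc between $w$ and its parent, and nothing along the other operand arcs. The net flow from $w$ to its parent is then $f_w$. We have
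$$f_w=\pm\,\omega_w+\sum_{w''\text{ child of }w}f_{w''},$$
with the plus sign for max gates and the minus sign for min gates. So flow is conserved at $w$, and the flow is feasible.

The potential difference along an operand arc is at most its delay, with equality on the arcs chosen above. The potential difference along a weight arc is the score of its gate, which is non-negative. Thus (2.3) holds, and only weight arcs contribute to the sum in Lemma 2.1. That lemma gives both claims. □

*Proof of Lemma 3.2.* By (3.1), $p_j=p_{j+1}+\delta_j^+$ and $q_j=q_{j+1}-\delta_j^+$. Hence $p_j+q_j=\theta$ and
$$z_j=z_{j+1}-2\delta_j^+=\min\{z_{j+1},\,2^{j+1}-z_{j+1}\}.\tag{B.1}$$
Starting from $z_{k+1}=\theta$, induction gives $0\le z_j\le2^j$ and $z_j\equiv\theta\pmod2$. Thus $z_0=\theta\bmod2$, which proves part 1.

Put $Q_j:=z_j(2^j-z_j)$. By (B.1),
$$Q_{j+1}=z_j(2^{j+1}-z_j)=Q_j+2^jz_j.$$
Since $Q_0=0$ and $z_j=\theta-2p_j$, we obtain
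$$\theta(K-\theta)=Q_{k+1}=\sum_{j=0}^k2^jz_j=(K-1)\theta-2\sum_{j=0}^k2^jp_j.$$
This is part 2.

For odd $\theta$, write $z_{j+1}=2i_j+1$, where $0\le i_j<2^j$. Then $i_0=0$ and $i_k=i$. By (B.1), $i_j=i_{j-1}$ if $y_j=0$, and $i_j=2^j-1-i_{j-1}$ if $y_j=1$. So $i_j$ arises from $i_{j-1}$ by adding a leading zero and, if $y_j=1$, complementing all $j$ digits. This gives the formula in part 3. The formula shows that $y$ is injective on the $2^k$ odd integers, so it is a bijection. □

*Proof of Lemma 3.3.* We have $q_{j+1}-2^{j-1}=(\theta+\delta_j)/2$, and this number is an integer. If $\delta_j>0$, it is at least $q_0$, so $a_j=(\theta+\delta_j)/2$ and $r_j=q_0$. If $\delta_j\le0$, it is at most $p_0$, so $a_j=r_j=p_0$. In both cases $r_j$ carries $y_j$, and
$$2a_j-r_j=p_0+\delta_j^+.$$

From $p_0+q_0=p_{j+1}+q_{j+1}=\theta$ we get $\bar a_j=\theta-a_j$ and $\bar r_j=\theta-r_j$. Hence $\bar r_j$ carries $1-y_j$. The gates $a_j$ and $\bar a_j$ both have score $a_j$, while $r_j$ and $\bar r_j$ both have score $\theta-r_j$. The four gates contribute
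$$4Ra_j+2R(\theta-r_j)=2R(\theta+p_0+\delta_j^+).$$
Summing over $j$ and using $\sum_{j=1}^k\delta_j^+=p_1$ completes the proof. □

*Proof of Lemma 3.4.* Proceed by induction along $\Gamma$. Whatever the two operand bits of $h$ are, exactly three of the four clauses are true. The fourth clause is their NAND, and the conjunction of the first three is their AND. So $r_h$ and $\bar r_h$ carry the stated bits.

The four clause gates have total score $4p_0+3z_0=3\theta-2p_0$. The two min gates have total score $2\theta-(2p_0+z_0)=\theta$. Together they contribute $\mu_h(7\theta-4p_0)$. The output gate contributes $c_h(p_0+z_0h(y))$. Summing over $h$ gives the stated contribution.

For stability, list the $\Delta_h$ gates of $\Gamma$ that depend on $h$ in reverse topological order. Every gate that depends on the $i$th gate of this list appears earlier in it, so there are at most $i-1$ such gates. Therefore
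$$\Sigma_h:=\sum_{h'\text{ depends on }h}\mu_{h'}\ \le\ c\,\frac{9^{\Delta_h}-1}{8}=\frac{\mu_h-c}{8}.$$
We check each kind of gate.

- The max gates that depend on $r_h$ or $\bar r_h$ have total weight at most $8\Sigma_h+c\le\mu_h$.
- A clause gate of $h$ is read by exactly one of $r_h$ and $\bar r_h$. The min gates that depend on it have total weight at most $\mu_h+2\Sigma_h\le2\mu_h$.
- No min gate depends on an output gate.
- Only logic gates, of total weight at most $R$, depend on $r_j$ or $\bar r_j$.
- Only logic gates and one reader of weight $R$ depend on $a_j$. The same holds for $\bar a_j$.

These estimates use only that the output gates are max gates of total weight at most $c$ on which no min gate depends. They therefore remain valid after the replacement described in the lemma. □
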